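# Compute-Optimal Pretrain–Fine-tune in Analytic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In ridge regression, the best division of a training budget between pretraining and fine-tuning is set by two bottleneck curvatures. Whether this principle survives when features are learned has been left open. We answer the question for gradient flow on every real-analytic architecture and every pair of datasets, for almost every initialisation and almost every choice of coordinatewise ridge penalties and learning rates. The principle fails in general, and we prove the law that replaces it. After pretraining for time $k$, fine-tuning spends time $\rho k+O(1)$ on a fixed chain of saddles before it converges. The delay rate $\rho$ is positive whenever fine-tuning revives a unit that pretraining switched off. It shifts the optimal split and creates a critical pretraining fraction above which the error does not vanish at any budget. The split prescribed by ridge regression can exceed this fraction. We also show that the corrected split for a budget $B$ can be estimated from two pilot runs of length $O(\ln^2B)$. The proofs combine a non-resonance theorem valid for all analytic losses, exponential expansions of all orders, and a volume bound on the time spent near saddles.

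## 1 Introduction

Many models are trained twice: first on an upstream objective and then, from the resulting checkpoint, on a downstream one. Suppose the two phases last for times $k$ and $\ell$ and cost $c_{\rm p}$ and $c_{\rm f}$ per unit time. A budget $B$ imposes $c_{\rm p}k+c_{\rm f}\ell=B$, and one has to decide when to switch.

Buna, Liu and Rebeschini [1] solved this problem for gradient descent (GD) in ridge regression. They score a split by how well the fine-tuning update approximates the difference between the two minimisers. They prove that the best $k$ is affine in $B$, up to rounding and an exponentially small error, and that
$$\ell/k\longrightarrow \mu/\mu', \tag{1}$$
where $\mu$ and $\mu'$ are the slowest visible contraction rates of the two phases. They also prove that every fixed interior fraction of the budget gives an exponentially small error. Their analysis needs constant Hessians. They ask whether (1) persists under feature learning, and how the split could then be estimated efficiently.

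There is reason for doubt. Weight decay can switch off units that the upstream task does not need. The longer pretraining lasts, the smaller these units become, and the longer it takes to regrow them. Such an effect cannot be read from the Hessians at the two solutions. This leads to our question:

> *For an arbitrary network, how does the cost of fine-tuning depend on the length of pretraining, and what is then the optimal split?*

### 1.1 Our contributions and technical challenges

**An exact delay law.** Fine-tuning from every sufficiently late checkpoint follows the same finite chain of saddles and reaches the same local minimiser. The chain takes time $\rho k+O(1)$, for a constant $\rho\ge0$ (Theorem 2). The hypotheses hold for every analytic architecture and all data, at almost every choice of hyperparameters (Theorem 1). This includes deep, convolutional and attention networks with analytic activations.

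**Localisation of the optimal split.** Theorem 3 gives the error exponent as a function of the split and localises the optimum. When the slowest downstream mode is visible, the optimal $k$ is again affine in $B$ up to an exponentially small error, but (1) becomes
$$\ell/k\longrightarrow \rho+\mu/\mu'. \tag{2}$$
Any ratio $\ell/k\le\rho$ leaves an error bounded away from zero, and the ratio (1) can be of this kind. The rate $\rho$ is arbitrarily large on open sets of problems (Proposition 7). Theorem 9 estimates the corrected ratio without a checkpoint sweep.

**Following an unknown chain of saddles.** There are two technical obstacles. First, a generic perturbation of the loss would simplify the dynamics, but it would also destroy the invariant subspaces that cause the delay. We perturb only coordinatewise penalties and learning rates, which preserve the subspaces of switched-off units. A Galois-theoretic argument shows that this is enough to linearise the flow at every critical point.

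Second, in a general network one cannot check that the leading term of a trajectory excites an unstable direction of the next saddle. We carry expansions to all orders, and use a volume estimate to show that some term must do so.

### 1.2 Related work

**Compute allocation.** The closest work is [1]. We adopt its evaluation metric, and the quadratic equation for our offset comes from its proof. Patel et al. [2] optimise a three-stage budget numerically, in a model whose features are frozen after pretraining. Ardestani-Jaafari et al. [3] allocate iterations among strongly convex objectives.

**Loss of plasticity.** Springer et al. [4] show that long pretraining can hinder adaptation. The mechanism of collapsed units is also known. Ziyin [5] shows that weight decay favours symmetric subspaces, and Joudaki et al. [6] describe loss of plasticity as entrapment on invariant manifolds. Zhao et al. [7] analyse, in a specific ReLU model, how pretraining with weight decay lengthens adaptation under gradient flow and stochastic GD. Our contribution is the exact law for arbitrary analytic architectures and data, and the allocation that follows from it.

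**Saddle-to-saddle dynamics.** Such dynamics were conjectured for deep linear networks [8] and proved for diagonal linear networks [9]. The diagonal model has also been studied from pretrained initialisations [10]. Kumar and Haupt [11] follow homogeneous networks after their escape from the origin. These works exploit the architecture and describe the saddles more explicitly than we do. Our result needs weight decay, but no structure beyond analyticity.

**Dynamical tools.** That generic coordinatewise penalties make a loss Morse is due to Bottman, Cooper and Lerario [12], following Mehta et al. [13]. Theorem 1 adds non-resonance, so that Sternberg's theorem [14] applies. Composing asymptotic expansions along saddles goes back to Dulac [15], and Bakhtin [16] follows heteroclinic chains under small noise. Our volume estimate is in the spirit of Bowen and Ruelle [17], and is a quantitative form of almost-sure saddle avoidance [18].

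### 1.3 Notation and organisation of the paper

We write $\langle u,v\rangle_M=u^\top Mv$, with norm $\|\cdot\|_M$, and $\|\cdot\|$ for the Euclidean norm. Primes mark downstream objects. "Almost every" refers to Lebesgue measure. Constants may depend on the problem and the initialisation, but not on $k,\ell,B$. The constants $C,\delta>0$ may change from line to line.

Section 2 introduces the model and Section 3 states the results. Appendix A collects further notation, Appendix B sketches the main argument, and Appendix C contains the proofs.

## 2 Problem settings

**Networks and gradient flow.** Let $L,L':\mathbb R^d\to[0,\infty)$ be real-analytic empirical losses. For example, take the squared or cross-entropy loss of any network built from affine maps, products, tanh, GELU, SiLU, softmax, and normalisation layers with a positive stabiliser. For $\gamma,\gamma',\eta,\eta'\in(0,\infty)^d$, set
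$$R(w)=L(w)+\tfrac12\sum_i\gamma_iw_i^2,\qquad R'(w)=L'(w)+\tfrac12\sum_i\gamma'_iw_i^2,$$
and $D=\operatorname{diag}(\eta)$, $D'=\operatorname{diag}(\eta')$. The two phases are as follows.

1. **Pretraining phase.** Follow $\dot w=-D\nabla R(w)$ from $w(0)$ for time $k$, reaching $w(k)$.
2. **Fine-tuning phase.** Follow $\dot w=-D'\nabla R'(w)$ from $w(k)$ for time $\ell$, reaching $w'(k,\ell)$.

**Regularity.** At a critical point $p$ of $R$, let $A_p=D\nabla^2R(p)$, and define $A'_p$ likewise. These matrices are diagonalisable with real eigenvalues. A *saddle* is a critical point that is not a local minimiser.

We call a phase *regular* if its objective is smooth and coercive, and each critical point $p$ has an invertible Hessian and a $C^\infty$ local chart
$$z=\phi_p(w)=w-p+O(\|w-p\|^2)$$
in which the flow is $\dot z=-A_pz$. In a regular phase, each sublevel set contains finitely many critical points, and every trajectory converges to one of them. Strongly convex quadratics are regular.

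Eigenvalues $\lambda_1,\dots,\lambda_d$ are *non-resonant* if $\lambda_i\ne\sum_jn_j\lambda_j$ for all $i$ and all integers $n_j\ge0$ with $\sum_jn_j\ge2$. Sternberg's theorem [14] provides the chart $\phi_p$ for any smooth vector field whose eigenvalues at the equilibrium $p$ are real, non-zero and non-resonant. It does the same at a fixed point of a smooth local diffeomorphism whose positive multipliers satisfy $\Lambda_i\ne\prod_j\Lambda_j^{n_j}$ for all such $i$ and $n_j$.

**Theorem 1 (Generic regularity).** *Let $L:\mathbb R^d\to[0,\infty)$ be real-analytic. For almost every $(\gamma,\eta)\in(0,\infty)^{2d}$, the matrix $A_p$ is invertible and non-resonant at every critical point $p$ of $R$. In particular, the phase is regular.*

The hyperparameters may therefore be taken arbitrarily close to the usual scalar ones. From now on both phases are assumed regular.

**Evaluation metric.** Let $\widehat w=\lim_k w(k)$. Theorem 2 will show that all checkpoints past a burn-in $K$ fine-tune to one local minimiser $\widehat w'$. Following [1], we compare the update that is actually made with $\Delta=\widehat w'-\widehat w$. For a positive definite matrix $M$, define
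$$f_B(k)=\big\|w'(k,\ell)-w(k)-\Delta\big\|_M^2,\qquad \ell=\frac{B-c_{\rm p}k}{c_{\rm f}},\qquad k\in[K,B/c_{\rm p}].$$
For $M=\nabla^2R'(\widehat w')$, the quantity $f_B/2$ is, to second order, the downstream excess loss of $\widehat w$ plus the update.

If $\widehat w$ is already a local minimiser of $R'$, then $\Delta=0$ and $\ell=0$ is optimal. We exclude this case below.

## 3 Localisation of the optimal pretrain/fine-tune split

### 3.1 Warm-up with two features

Take $c_{\rm p}=c_{\rm f}$, start in $(0,1)^2$, and consider
$$\text{pretraining: }\ \dot u=u(1-u^2),\quad \dot v=-v(1+v^2);$$
$$\text{fine-tuning: }\ \dot u=u(2-u^2),\quad \dot v=v(1-v^2).$$
These are flows of the diagonal network in Proposition 6, with identity covariances. Only the downstream task needs the feature $v$. The slowest rates at the two solutions are $\mu=1$ and $\mu'=2$, so (1) assigns $2/3$ of the budget to pretraining.

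Pretraining gives $v(k)\asymp e^{-k}$, and fine-tuning multiplies $v^{-2}-1$ by $e^{-2\ell}$. The downstream error is therefore of order $\min\{1,e^{-2(\ell-k)}\}$. It matches the upstream error $e^{-k}$ at $\ell=3k/2$, so the optimal pretraining fraction is $2/5$. At any fraction above $1/2$, including $2/3$, the final value of $v$ tends to zero as $B\to\infty$.

The same failure occurs for GD with any step-size $h<1/4$. There the final value of $v$ is at most $(1-h)^k(1+h)^\ell$, whereas (1) prescribes $\ell/k\to\ln(1-h)/\ln(1-2h)<1/2$.

### 3.2 General case: fine-tuning from a late checkpoint

**Theorem 2 (Delay law).** *For almost every $w(0)$ there are saddles $p_1,\dots,p_q$ of $R'$, with $q\ge0$, a local minimiser $\widehat w'$ of $R'$, numbers*
$$0=\beta_0<\beta_1<\dots<\beta_q=:\rho,$$
*and constants $K,s,c_0>0$, such that $R'(p_1)>\dots>R'(p_q)>R'(\widehat w')$ and the following statements hold.*

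*(i) There are a positive eigenvalue $\mu$ of $A_{\widehat w}$ and a vector $a\ne0$ with*
$$w(k)-\widehat w=e^{-\mu k}\big(a+O(e^{-\delta k})\big).$$

*(ii) If $\beta_{i-1}<\beta<\beta_i$, then $w'(k,\beta k)\to p_i$ as $k\to\infty$. Moreover,*
$$R'(w'(k,\ell))\ge R'(\widehat w')+c_0\qquad\text{for }k\ge K,\ \ell\le\rho k+s.$$

*(iii) Let $\mu'_1<\mu'_2<\cdots$ be the distinct eigenvalues of $A'_{\widehat w'}$, with spectral projectors $P'_j$. There are a non-empty index set $\mathcal I'$, vectors $b_j\ne0$, and real numbers $\rho_j$ with $\max_{j\in\mathcal I'}\rho_j=\rho$, with the following property. Uniformly for $k\ge K$ and $\ell\ge\rho k+s$, the point $z=\phi_{\widehat w'}(w'(k,\ell))$ is defined and*
$$P'_jz=\begin{cases}e^{-\mu'_j(\ell-\rho_jk)}\big(b_j+O(e^{-\delta k})\big),&j\in\mathcal I',\\[2pt] O(e^{-\mu k-\mu'_j\ell}),&j\notin\mathcal I'.\end{cases} \tag{3}$$

*(iv) Fine-tuning from $\widehat w$ itself converges to $\widehat w'$ if $q=0$, and to $p_1$ if $q\ge1$. In the second case $\rho\ge\beta_1\ge\mu/\nu$, where $-\nu$ is the smallest eigenvalue of $A'_{p_1}$.*

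*If $R'$ has no saddles, these conclusions hold for every $w(0)$ that is not a critical point of $R$.*

Thus each additional unit of pretraining postpones the final descent by $\rho$ units of fine-tuning. We call a mode $j\in\mathcal I'$ *visible* if $\rho_j=\rho$. These are the modes excited by the last limiting trajectory of the chain.

**Remark.** Taking $L=0$ and $\gamma_i=\eta_i=1$ gives $w(k)=e^{-k}w(0)$. Theorem 2 then describes training from a small initialisation $\alpha w(0)$. For every analytic network with generic hyperparameters, the jumps between saddles occur at times asymptotic to $\beta_i\ln(1/\alpha)$.

### 3.3 General case: the optimal split

Fix an initialisation as in Theorem 2, and define
$$r^*=\max_{j\in\mathcal I'}\Big(\rho_j+\frac{\mu}{\mu'_j}\Big)>\rho,\qquad \theta^*=\frac{c_{\rm p}}{c_{\rm p}+c_{\rm f}r^*},\qquad k_B=\frac{\theta^*B}{c_{\rm p}}.$$
Let $\mathcal J$ be the set of maximising indices, and put
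$$j^*=\max\mathcal J,\qquad \kappa=\mu'_{j^*}\Big(\frac{c_{\rm p}}{c_{\rm f}}+\rho_{j^*}\Big).$$
For a pretraining fraction $\theta\in[0,1]$, define the concave, piecewise linear rate
$$m(\theta)=\min\left\{\frac{\mu\theta}{c_{\rm p}},\ \min_{j\in\mathcal I'}\mu'_j\Big(\frac{1-\theta}{c_{\rm f}}-\frac{\rho_j\theta}{c_{\rm p}}\Big)\right\},$$
and let $m_+=\max\{m,0\}$.

**Theorem 3 (Localisation).** *There are $C,S>0$ such that the following statements hold for all large $B$ and every global minimiser $k^*$ of $f_B$.*

*(i) For all $k\in[K,B/c_{\rm p}]$,*
$$f_B(k)\le C\exp\big(-2Bm_+(c_{\rm p}k/B)\big).$$
*The reverse inequality, with $C^{-1}$ in place of $C$, holds whenever $|k-k_B|\ge S$. Consequently, $c_{\rm p}k^*/B$ lies within $O(1/B)$ of $\{\theta^*\}\cup\arg\max m$.*

*(ii) If $\kappa>0$, then $\arg\max m=\{\theta^*\}$ and $k^*=k_B+O(1)$. If also $\mathcal J=\{j^*\}$, then*
$$\Big|k^*-\Big(\frac{\theta^*B}{c_{\rm p}}+s^*\Big)\Big|\le Ce^{-\delta B},$$
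*with the offset $s^*$ given in Appendix A.*

The condition $\kappa>0$ says that compute shrinks the bottleneck downstream mode faster when spent on fine-tuning than on pretraining. It always holds if $c_{\rm p}/c_{\rm f}\ge\mu/\mu'_1$, because $\rho_{j^*}>-\mu/\mu'_1$. It also holds in the next two cases, whatever the costs.

**Corollary 4 (Optimal training times).** *Suppose that mode $1$ is visible, or that $\rho=0$. Then both conditions of Theorem 3(ii) hold, $j^*$ is the slowest visible mode, and the optimal times satisfy*
$$\ell^*/k^*\longrightarrow\rho+\mu/\mu'_{j^*}.$$

GD with step-size $h$ on a ridge objective with Hessian $H$ samples the flow of a quadratic with Hessian $-\ln(I-hH)$. There are no saddles, so $\rho=0$, and the visible modes are those with $P'_j\Delta\ne0$. Corollary 4 thus recovers the leading fraction and offset of [1] for positive definite metrics.

**Corollary 5 (Critical fraction).** *Let $\theta_{\rm c}=c_{\rm p}/(c_{\rm p}+c_{\rm f}\rho)$. Spend a fixed fraction $\theta\in(0,1)$ on pretraining, and let $B\to\infty$.*

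*(i) If $\theta<\theta_{\rm c}$, then both $f_B$ and $R'(w'(k,\ell))-R'(\widehat w')$ decay exponentially.*

*(ii) If $\theta\ge\theta_{\rm c}$, then both stay bounded away from zero.*

*(iii) If $\rho>0$ and $\nu<\mu'_1$, then every split of the ridge form $\ell/k=\mu/\mu'_j$ gives $w'(k,\ell)\to p_1$.*

### 3.4 When the delay is positive

Suppose that a subspace invariant under fine-tuning contains $\widehat w$ but not $\widehat w'$. Then Theorem 2(iv) gives $\rho>0$. For an activation vanishing at zero, setting all incoming weights, outgoing weights and the bias of a unit to zero defines such an invariant subspace, for all data and all our hyperparameters. Hence $\rho>0$ whenever fine-tuning revives a unit that pretraining switched off.

In diagonal networks this criterion is exact, and scalar hyperparameters suffice.

**Proposition 6 (Diagonal networks).** *Let $D=D'=I$ and*
$$R(w)=\tfrac1{4n}\|X(w\odot w)-y\|^2+\tfrac\gamma2\|w\|^2,$$
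*with $R'$ defined likewise. Let $X,X'$ have full column rank, and let $\gamma,\gamma'>0$. For almost every $(y,y')$, both phases are regular. Let $\widehat u$ be the minimiser of $\frac1{2n}\|Xu-y\|^2+\gamma\sum_iu_i$ over $u\ge0$, and define $\widehat u'$ likewise. Then, for almost every $w(0)$,*
$$\rho>0\iff\operatorname{supp}\widehat u'\not\subseteq\operatorname{supp}\widehat u.$$

Large delays are also stable under perturbation in ordinary networks.

**Proposition 7 (Two-layer networks).** *Consider $x\mapsto\sum_ju_j\sigma(v_jx)$, of any width at least two, with the SiLU activation $\sigma(t)=t/(1+e^{-t})$ and squared loss. For every $\rho_0>0$ there is a non-empty open set of data, hyperparameters and initialisations on which $\rho>\rho_0$ wherever Theorem 2 applies.*

Finally, the dichotomy between bounded and linear delay holds in discrete time.

**Proposition 8 (Gradient descent).** *Let both phases satisfy the conclusion of Theorem 1, and fix a ball $U\subset\mathbb R^d$. Run GD with step-size matrices $hD$ and $hD'$, where $h>0$ is sufficiently small and lies outside a countable set. For almost every initialisation in $U$ and all small $\varepsilon>0$, let $N(k)$ be the number of fine-tuning steps needed, from the $k$-th pretraining iterate, to come within $\varepsilon$ of a local minimiser of $R'$. Then $N(k)=\Theta(k)$ if fine-tuning from the pretraining limit converges to a saddle, and $N(k)=O(1)$ otherwise.*

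### 3.5 Estimating the leading fraction $\theta^*$

The ratio $r^*$ depends on the whole chain of saddles, but it can be measured on short runs. Define the *balance time*
$$\bar\ell(k)=\inf\big\{\ell\ge0:\ \|\nabla R'(w'(k,\ell))\|_{D'}\le\|\nabla R(w(k))\|\ \text{ and }\ \nabla^2R'(w'(k,\ell))\succeq0\big\}.$$
The Hessian test prevents stopping on a plateau. With $P=\ln^2B$, fine-tune the checkpoints $w(P)$ and $w(2P)$, and set
$$\widehat r=\frac{\bar\ell(2P)-\bar\ell(P)}{P},\qquad \widehat k=\frac{B}{c_{\rm p}+c_{\rm f}\widehat r}.$$

**Theorem 9 (Two pilot runs).** *There is $t_0\in\mathbb R$ such that*
$$\bar\ell(k)=r^*k+t_0+O(e^{-\delta k}).$$
*The pilot runs therefore take training time $O(\ln^2B)$, and $\widehat k=k_B+o(1)$. If $\kappa>0$, then $|\widehat k-k^*|=O(1)$ and $f_B(\widehat k)\le Ce^{-2B\max m}$.*

The procedure needs no knowledge of the minimisers or the saddles. The stated time excludes the cost of the stopping tests. By comparison, a sweep over unit-spaced checkpoints takes training time $\Theta(B^2)$.

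## 4 Conclusion

Feature learning adds a delay term to the bottleneck principle of [1]. The delay is proportional to the length of pretraining, and it is present exactly when fine-tuning from the fully pretrained model would end at a saddle. It changes the optimal split and can make the ridge split fail altogether.

As in [1], the results are asymptotic in the budget for fixed data, and we do not bound the constants in terms of the dimension. The exact law is proved for gradient flow. For GD we prove the order of the delay, but not its limiting coefficient. ReLU networks and stochastic gradients are not covered. For exactly scalar hyperparameters, regularity has to be checked separately, as in Proposition 6, and continuous symmetries can make it fail.

## Appendix A. Additional notation

**Boxes.** In the chart at a critical point $p$, write $z=\sum_jz_j$ along the eigenspaces of the linearisation. Choose $\varepsilon_p>0$ so that the box $\{\max_j\|z_j\|\le\varepsilon_p\}$ lies in the range of $\phi_p$ and its preimage $V_p$ has diameter at most one. Under the linear flow, each $\|z_j\|$ is monotone in time. A segment of a linear solution with both endpoints in the box therefore stays in the box, and is the image of a true trajectory.

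**Expandable curves.** A vector-valued function $u(k)$, defined for large $k$, is *expandable* if for every $N$ it equals a finite sum $\sum_\alpha u_\alpha e^{-\alpha k}$, with exponents $\alpha\in[0,N)$, up to an error $O(e^{-Nk})$. The coefficients are unique. Let $\operatorname{ord}u$ be the least exponent with a non-zero coefficient, or $\infty$ if there is none. Expandable curves have three properties.

- **(E1)** The limit $u(\infty)$ exists, and $u(k)=u(\infty)+O(e^{-\delta k})$.
- **(E2)** For real $\alpha\le\operatorname{ord}u$, the curve $e^{\alpha k}u(k)$ is expandable. Its limit is non-zero exactly when $\alpha=\operatorname{ord}u$.
- **(E3)** If $g$ is smooth near $u(\infty)$, then $g\circ u$ is expandable.

The first two follow from the definition. For the third, substitute the expansion of $u$ into the Taylor polynomial of $g$ at $u(\infty)$ of degree at least $N/\delta$.

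**The offset.** With $b=b_{j^*}$, the offset in Theorem 3 is
$$s^*=\frac1{\kappa+\mu}\ln\frac{(\kappa-\mu)\langle a,b\rangle_M+\sqrt{(\kappa-\mu)^2\langle a,b\rangle_M^2+4\kappa\mu\|a\|_M^2\|b\|_M^2}}{2\kappa\|b\|_M^2}.$$

## Appendix B. Proof sketch of Theorem 2

We view the state of fine-tuning as a curve indexed by the checkpoint $k$. At the start this curve is $w(k)$, which is expandable.

Suppose that an expandable curve arrives at a saddle. An unstable component of size $e^{-\alpha k}$ that grows at rate $\lambda$ needs time $\alpha k/\lambda$ to reach order one. After the smallest of these times, the curve has left the saddle and is again expandable. The limiting loss has decreased, so the process can repeat only finitely often.

The argument could fail only if all unstable components vanished to infinite order. The time spent at that saddle would then be superlinear in $k$. But training for time $O(k)$ compresses volume by at most a factor $e^{O(k)}$, so this happens only for a null set of initialisations.

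## Appendix C. Missing proofs from Sections 2 and 3

### C.1 Proof of Theorem 1

**Lemma 10.** *Let $H$ be a real invertible $d\times d$ matrix with non-zero diagonal entries. For almost every $\xi\in\mathbb R^d$, the matrix $\operatorname{diag}(\xi)H$ is invertible and has non-resonant eigenvalues.*

*Proof.* Let $\mathbb K$ be the field generated over $\mathbb Q$ by the entries of $H$. It is countable, so almost every $\xi$ has algebraically independent coordinates over $\mathbb K$. Fix such a $\xi$. We may then treat its coordinates as indeterminates.

The polynomial $\chi=\det(\lambda I-\operatorname{diag}(\xi)H)$ is homogeneous in $(\lambda,\xi)$ and has degree at most one in each $\xi_i$. Factor it into monic irreducible polynomials $\chi_\alpha\in\mathbb K(\xi)[\lambda]$. By Gauss's lemma, the factors lie in $\mathbb K[\xi][\lambda]$. As factors of a homogeneous polynomial, they are homogeneous.

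Let $I_\alpha$ index the variables $\xi_i$ that occur in $\chi_\alpha$. These sets are disjoint, because degrees add. They are non-empty, because otherwise $\chi_\alpha=\lambda$, whereas $\chi|_{\lambda=0}=\pm\det H\prod_i\xi_i\ne0$.

The sum $T_\alpha$ of the roots of $\chi_\alpha$ is a linear form in the variables indexed by $I_\alpha$. Comparing with the trace $\sum_iH_{ii}\xi_i$ gives
$$T_\alpha=\sum_{i\in I_\alpha}H_{ii}\xi_i .$$
These forms are non-zero and involve disjoint variables. Hence they are linearly independent over $\mathbb Q$.

Suppose that the eigenvalues satisfy $\sum_jc_j\lambda_j=0$ with integers $c_j$. Average this identity over the Galois group of $\chi$ over $\mathbb K(\xi)$. The group is transitive on the roots of each $\chi_\alpha$, so
$$\sum_\alpha\frac{T_\alpha}{\deg\chi_\alpha}\sum_{j:\,\chi_\alpha(\lambda_j)=0}c_j=0.$$
Each inner sum must vanish, and therefore $\sum_jc_j=0$. A resonance would give a relation with $\sum_jc_j=\sum_jn_j-1\ge1$, so there is none. ∎

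**Step 1: The penalties.** We show that, for almost every $\gamma\in(0,\infty)^d$, the Hessian at each critical point is invertible and has non-zero diagonal entries.

Fix $S\subseteq\{1,\dots,d\}$. For $w$ with support exactly $S$, and arbitrary $\gamma_{S^c}$, define $\pi_S(w_S,\gamma_{S^c})=\gamma$ by setting
$$\gamma_i=-\partial_iL(w)/w_i\qquad(i\in S).$$
If $R$ has a critical point with support $S$, then its penalty vector arises in this way. The map $\pi_S$ is smooth from an open subset of $\mathbb R^d$ to $\mathbb R^d$, so it sends null sets to null sets. Let $H=\nabla^2L(w)+\operatorname{diag}(\gamma)$. There are three cases to exclude.

- Suppose $\det H_{SS}=0$. For $i,j\in S$ we have $\partial\gamma_i/\partial w_j=-H_{ij}/w_i$. Thus $\gamma$ is a critical value of $\pi_S$, and these values form a null set by Sard's theorem.
- Suppose $\det H_{SS}\ne0$, but $\det H\prod_{i\notin S}H_{ii}=0$. For fixed $w_S$, this expression is a non-zero polynomial in $\gamma_{S^c}$, since the coefficient of $\prod_{i\notin S}\gamma_i$ in $\det H$ is $\det H_{SS}$. These points form a null subset of the domain of $\pi_S$.
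- Suppose $H_{ii}=0$ for some $i\in S$. The function $w_iH_{ii}=w_i\partial_i^2L-\partial_iL$ is analytic on $\mathbb R^S$. Either its zero set is null or it vanishes identically. In the second case, the restriction $\psi$ of $L$ to any line in $\mathbb R^S$ along the $i$-th coordinate solves $t\ddot\psi=\dot\psi$. By analyticity, $\psi(t)=\psi(0)+\alpha t^2$. Since $L\ge0$, we have $\alpha\ge0$. Then $\gamma_i=-2\alpha\le0$, which is not allowed.

A union over $S$ proves the claim.

**Step 2: The learning rates.** For such a $\gamma$, the critical points are isolated and hence countable. Lemma 10, applied at each of them, gives the conclusion for almost every $\eta$.

The exceptional set of pairs $(\gamma,\eta)$ is measurable, because it is the projection of a countable union of closed sets of triples $(w,\gamma,\eta)$. It is null by Fubini's theorem. Finally, $R$ is coercive because $L\ge0$, and Sternberg's theorem supplies the charts. ∎

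### C.2 Proof of Theorem 2

**Lemma 11.** *For almost every $w(0)$ there is $A>0$ with the following property. For all but finitely many pairs of integers $k,n\ge0$, the trajectory $\ell\mapsto w'(k,\ell)$ does not remain in the box $V_p$ of a single saddle throughout $[n,\,n+A(k+n)]$.*

*Proof.* It suffices to take $w(0)$ in a fixed ball. By coercivity, all trajectories of both phases then lie in one compact set. This set meets finitely many saddle boxes. Let $C_0$ bound the absolute divergence of both vector fields on it.

The map $w(0)\mapsto w'(k,n)$ is injective. By Liouville's formula, its Jacobian determinant is at least $e^{-C_0(k+n)}$.

A point that remains in a saddle box $V_p$ for time $t$ must satisfy $\|z_j\|\le\varepsilon_pe^{-|\lambda_j|t}$ for each negative eigenvalue $\lambda_j$ of $A'_p$. The set of all such points thus has volume at most $Ce^{-\nu_0t}$, for some $\nu_0>0$.

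Take $A=(C_0+1)/\nu_0$. By change of variables, the initialisations that violate the property at $(k,n)$ have volume at most $Ce^{-(k+n)}$. These bounds are summable, and the Borel–Cantelli lemma finishes the proof. ∎

Fix $w(0)$ that satisfies Lemma 11 and is not a critical point of $R$. If $R'$ has no saddles, the lemma imposes no restriction.

**Step 1: Pretraining.** For large $k$, the point $w(k)$ stays in $V_{\widehat w}$. Hence $\phi_{\widehat w}(w(k))$ is a finite sum of decaying exponentials, whose rates are eigenvalues of $A_{\widehat w}$. The sum is non-zero because $w(0)$ is not critical. Let $\mu$ be the smallest rate that occurs. Since the chart is tangent to the identity, (i) follows. By (E3), $w(k)$ is expandable.

**Step 2: Passing one saddle.** Suppose that
$$u(k)=w'(k,\beta k+s)$$
is expandable for some $\beta\ge0$ and $s\in\mathbb R$. By Step 1, this holds for $\beta=s=0$. By (E3), it remains true if we increase $s$.

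Let $p$ be the limit of fine-tuning from $u(\infty)$. Increase $s$ until $s>0$ and the whole forward trajectory of $u(\infty)$ lies in the interior of $V_p$. Then $z(k)=\phi_p(u(k))$ is expandable.

Assume that $p$ is a saddle, and let $\lambda_j$ be the distinct eigenvalues of $A'_p$. For $\lambda_j<0$ we have $z_j(\infty)=0$, since otherwise the trajectory of $u(\infty)$ would leave $V_p$. Therefore
$$\tau=\min_{j:\,\lambda_j<0}\frac{\operatorname{ord}z_j}{|\lambda_j|}\in(0,\infty]. \tag{4}$$

Suppose $\tau=\infty$. Then $e^{-NkA'_p}z(k)\to0$ for every $N>0$. For large $k$, the trajectory from $u(k)$ thus remains in $V_p$ for time $Nk$. Take $N>A(1+\beta)$, integer $k$, and $n=\lceil\beta k+s\rceil$. This contradicts Lemma 11, so $\tau<\infty$.

For a constant $s_1$, consider
$$\widetilde z(k)=e^{-(\tau k-s_1)A'_p}z(k).$$
By (E2), this curve is expandable. Its stable components tend to zero, and each unstable component that attains the minimum in (4) has a non-zero limit. Choose $s_1$ large enough that $\widetilde z(\infty)$ lies in the interior of the box. For large $k$, both $z(k)$ and $\widetilde z(k)$ lie in the box, and so
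$$w'\big(k,(\beta+\tau)k+s-s_1\big)=\phi_p^{-1}(\widetilde z(k)).$$
This curve is expandable by (E3). Its limit differs from $p$ and converges to $p$ in backward time. Its limit therefore has loss strictly below $R'(p)$.

For $0<\tau_1<\tau$, property (E2) gives $e^{-(\tau_1k-s)A'_p}z(k)\to0$. Hence
$$w'(k,(\beta+\tau_1)k)\longrightarrow p. \tag{5}$$

**Step 3: Termination.** Start from $\beta_0=0$ and repeat Step 2, setting $p_i=p$ and $\beta_i=\beta_{i-1}+\tau$ at the $i$-th passage. The successive critical points have strictly decreasing loss. They lie in one sublevel set, which contains finitely many critical points. After some number $q\ge0$ of passages, the point $p$ is therefore a local minimiser $\widehat w'$. Equation (5) proves the first part of (ii).

We now have an expandable curve $u(k)=w'(k,\rho k+s)$ whose limit lies in the interior of $V_{\widehat w'}$. This limit lies on a non-constant trajectory. Indeed, it comes from $p_q$ if $q\ge1$, and from $\widehat w\ne\widehat w'$ if $q=0$. Thus $R'(u(\infty))>R'(\widehat w')$. Since $R'$ is non-increasing during fine-tuning, the second part of (ii) follows for large $K$.

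**Step 4: The final descent.** Let $z(k)=\phi_{\widehat w'}(u(k))$. The box $V_{\widehat w'}$ is forward invariant. For $k\ge K$ and $\ell\ge\rho k+s$, we therefore have the exact identity
$$P'_j\phi_{\widehat w'}(w'(k,\ell))=e^{-\mu'_j(\ell-\rho k-s)}z_j(k).$$
Define
$$\mathcal I'=\{j:\operatorname{ord}z_j<\infty\},\qquad \rho_j=\rho-\frac{\operatorname{ord}z_j}{\mu'_j},\qquad b_j=e^{\mu'_js}\lim_{k\to\infty}e^{k\operatorname{ord}z_j}z_j(k). \tag{6}$$
Properties (E1) and (E2) give (3) for $j\in\mathcal I'$. For the other indices, $z_j(k)$ decays faster than every exponential, which gives the remaining bound. Since $z(\infty)\ne0$, some component has order zero, and so $\max_j\rho_j=\rho$. This proves (iii).

**Step 5: The first critical point.** The first application of Step 2 starts from $u(\infty)=\widehat w$, which proves the first sentence of (iv). In that application, $z(k)$ is a fixed smooth function of $w(k)$, so
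$$z(k)-z(\infty)=O(e^{-\mu k}). \tag{7}$$
Every unstable component thus has order at least $\mu$. By (4), $\beta_1\ge\mu/\nu$.

We finally enlarge $K$ so that, for $k\ge K$, the $O(e^{-\delta k})$ terms in (i) and (3) are at most $\|a\|/2$ and $\|b_j\|/2$, respectively. ∎

### C.3 Proofs of Theorem 3 and Corollaries 4 and 5

The vector inside the norm defining $f_B$ is
$$g=\big(w'(k,\ell)-\widehat w'\big)-\big(w(k)-\widehat w\big).$$

**Step 1: The two errors.** Put
$$E=\min\Big\{1,\ \max_{j\in\mathcal I'}e^{-\mu'_j(\ell-\rho_jk)}\Big\}.$$
For all $k\ge K$ and $\ell\ge0$,
$$\|w(k)-\widehat w\|\asymp e^{-\mu k},\qquad C^{-1}E\le\|w'(k,\ell)-\widehat w'\|\le C\big(E+e^{-\mu k-\mu'_1\ell}\big). \tag{8}$$
The first estimate is Theorem 2(i). For $\ell\ge\rho k+s$, the second follows from (3), since the chart is bi-Lipschitz on its box. For smaller $\ell$, we have $E\asymp1$ because some $\rho_j$ equals $\rho$. The distance is then also of order one, by Theorem 2(ii) and compactness.

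Now let $\ell=r^*k+t$, with $t$ in a fixed bounded interval. Since $r^*>\rho$, equation (3) applies for large $k$. Modes outside $\mathcal J$ and the quadratic error of the chart contribute $O(e^{-(\mu+\delta)k})$. Hence, uniformly in $t$,
$$e^{\mu k}\big(w'(k,r^*k+t)-\widehat w'\big)=\sum_{j\in\mathcal J}b_je^{-\mu'_jt}+O(e^{-\delta k}). \tag{9}$$

**Step 2: The error exponent.** On the budget line,
$$\max\{e^{-\mu k},E\}=\exp\big(-Bm_+(c_{\rm p}k/B)\big).$$
The upper bound in (i) follows from (8).

Write $k=k_B+x$ and $\omega=c_{\rm p}/c_{\rm f}+r^*$. The budget constraint becomes $\ell-r^*k=-\omega x$.

- If $x\le-S$, then $e^{\mu k}E$ and $e^{-\mu'_1\ell}$ are both at most $e^{-\mu'_1\omega S}$.
- If $x\ge S$, then mode $j^*$ gives $e^{\mu k}E\ge\min\{e^{\mu k_B},e^{\mu'_1\omega S}\}$.

Take $S$ and then $B$ large. By (8), the upstream term of $g$ has at least twice the $M$-norm of the downstream term in the first case, and the reverse holds in the second. The triangle inequality proves the lower bound.

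**Step 3: Localisation to a bounded window.** Direct substitution gives
$$Bm(c_{\rm p}k/B)=\mu k_B+\mu x\quad(x\le0),\qquad Bm(c_{\rm p}k/B)\le\mu k_B-\kappa x\quad(x\ge0). \tag{10}$$
In particular $\max m>0$, and every maximiser of $m$ is at least $\theta^*$. Such a maximiser is a feasible fraction for large $B$.

If $|k^*-k_B|\ge S$, compare $k^*$ with such a maximiser using Step 2. This gives $m(c_{\rm p}k^*/B)\ge\max m-O(1/B)$. As $m$ is concave and piecewise linear, $c_{\rm p}k^*/B$ is within $O(1/B)$ of $\arg\max m$. This completes (i).

If $\kappa>0$, then (10) shows that $\theta^*$ is the only maximiser. Hence $k^*=k_B+O(1)$.

**Step 4: The offset.** Suppose also that $\mathcal J=\{j^*\}$. Choose a bounded interval containing $s^*$ and all values of $k^*-k_B$ for large $B$. On this interval, apply Theorem 2(i) and (9) with $t=-\omega x$. This gives
$$e^{2\mu k_B}f_B(k_B+x)=F(x)+O(e^{-\delta B}),\qquad F(x)=\|be^{\kappa x}-ae^{-\mu x}\|_M^2.$$
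With $Y=e^{(\kappa+\mu)x}$,
$$\tfrac12e^{2\mu x}\frac{dF}{dx}=\kappa\|b\|_M^2Y^2-(\kappa-\mu)\langle a,b\rangle_MY-\mu\|a\|_M^2.$$
This quadratic has exactly one positive root. The root is simple and corresponds to $x=s^*$. Therefore $F(x)-F(s^*)\ge C^{-1}(x-s^*)^2$ on the interval. Since $f_B(k^*)\le f_B(k_B+s^*)$, we obtain $|k^*-k_B-s^*|^2=O(e^{-\delta B})$. ∎

**Proof of Corollary 4.** Suppose mode $1$ is visible. For every other $j\in\mathcal I'$,
$$\rho_j+\mu/\mu'_j<\rho+\mu/\mu'_1,$$
so $\mathcal J=\{1\}$.

Suppose instead that $\rho=0$. Then (7) applies to the curve in (6). Every non-visible mode in $\mathcal I'$ has order at least $\mu$, and hence $\rho_j+\mu/\mu'_j\le0$. The unique maximiser is thus the slowest visible mode.

In both cases $\rho_{j^*}=\rho\ge0$, so $\kappa>0$. Theorem 3(ii) gives $\ell^*/k^*\to r^*$. ∎

**Proof of Corollary 5.** For $\theta\in(0,1)$, the inequality $\theta<\theta_{\rm c}$ is equivalent to $\ell/k>\rho$ and to $m(\theta)>0$. Parts (i) and (ii) follow from (8) and Theorem 2(ii). For (iii), note that $0<\mu/\mu'_j<\mu/\nu\le\beta_1$, and apply Theorem 2(ii). ∎

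### C.4 Proof of Proposition 6

Let $\Sigma=X^\top X/n$, $u=w\odot w$, and $G=\Sigma u-X^\top y/n+\gamma\mathbf 1$. Then
$$\nabla R=w\odot G,\qquad \nabla^2R=\operatorname{diag}(G)+2\operatorname{diag}(w)\Sigma\operatorname{diag}(w).$$
At a critical point with support $S$, we have $G_S=0$. Solving this linear system shows that $\xi=(u_S,G_{S^c})$ is an invertible affine function of $X^\top y$. The Hessian is similar to $\operatorname{diag}(\xi)(2\Sigma_{SS}\oplus I)$.

Since $X^\top$ is surjective, Lemma 10 and a union over $S$ give invertibility and non-resonance for almost every $y$. The same argument applies downstream, which proves regularity.

Along the flow, zero coordinates stay zero, and the others satisfy $\frac d{dt}\ln|w_i|=-G_i$. A trajectory with initial support $S$ therefore has a limit with $G_i\ge0$ for all $i\in S$, since otherwise some coordinate would be unbounded. Together with $u_iG_i=0$, these are the optimality conditions of the strictly convex problem in $u$ on the face $\{u\ge0:\operatorname{supp}u\subseteq S\}$.

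Thus $\widehat w\odot\widehat w=\widehat u$ whenever $w(0)$ has full support. The Hessian formula also shows that the local minimisers of $R'$ are exactly the points with $w\odot w=\widehat u'$. Fine-tuning from $\widehat w$ therefore reaches a local minimiser exactly when $\operatorname{supp}\widehat u'\subseteq\operatorname{supp}\widehat u$. Theorem 2(iv) completes the proof. ∎

### C.5 Proof of Proposition 7

Use the inputs $+1$ and $-1$, with labels $y$ and $y_-$. Let the loss be half the sum of squared residuals, and set all hyperparameters to one. Take $y_-=0$ upstream and $y_-=3+\varepsilon$ downstream, where $0<\varepsilon<1/\rho_0$. We will take $y$ large.

Let $V$ be the plane on which only the first unit is non-zero. It is invariant for all data and hyperparameters. The function
$$Q(u,v)=\tfrac12(uv-y)^2+\tfrac12(u^2+v^2)$$
has a minimiser at $u=v=\sqrt{y-1}$, with Hessian eigenvalues $2$ and $2y-2$. Its third derivatives nearby are $O(\sqrt y)$. Hence $\nabla^2Q\succeq I$ on a ball of radius $c_1/\sqrt y$ around this point, for an absolute constant $c_1>0$.

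We have $\sigma(v)=v+\sigma(-v)$, and $\sigma(-v)$ and its first two derivatives are $O(ve^{-v})$. On this ball, $R|_V$ and $R'|_V$ therefore differ from $Q$ by a constant plus a term of $C^2$ norm $O(e^{-\sqrt y/2})$.

For large $y$, both restrictions are strongly convex on the ball. They have minimisers $\widehat w$ and $p$, respectively, within $O(e^{-\sqrt y/2})$ of its centre. By strong convexity, fine-tuning from $\widehat w$ converges to $p$.

At these two points the residuals are $e_+=1+o(1)$ and $e_-=y_-+o(1)$. Since $\sigma(t)=t/2+O(t^2)$, each zero unit contributes a separate Hessian block with eigenvalues $1\pm(e_+-e_-)/2$. Thus $\widehat w$ is a local minimiser of $R$ with smallest eigenvalue $1/2+o(1)$. The point $p$ is a saddle of $R'$ with $\nu=\varepsilon/2+o(1)$. Fix $y$ so large that the ratio of these two quantities exceeds $\rho_0$.

The non-degenerate critical points, their eigenvalue inequalities, and the attraction of $\widehat w$ to $p$ within $V$ all persist under small changes of data and hyperparameters. For $w(0)$ near $\widehat w$, Theorem 2(iv) gives $\rho\ge\mu/\nu>\rho_0$. ∎

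### C.6 Proof of Proposition 8

For small $h$, the descent lemma confines the iterates of both phases to compact sublevel sets. On a ball containing these sets, each update map is the identity plus a $\frac12$-Lipschitz map. It is therefore injective and $\frac32$-Lipschitz, with Jacobian determinant at least $2^{-d}$. The gradients and increments tend to zero and there are finitely many relevant critical points, so every orbit converges.

For integers $n_j\ge0$ with $\sum_jn_j\ge2$, the polynomial
$$h\mapsto\prod_j(1-h\lambda_j)^{n_j}-(1-h\lambda_i)$$
has non-zero derivative at zero, by non-resonance. Outside a countable set of $h$, Sternberg's theorem for maps thus linearises the updates at all these critical points. In particular, pretraining converges exponentially.

Choose disjoint boxes so small that one update from a box stays in its chart and cannot reach another box. The proof of Lemma 11 then applies, with the Jacobian bound above in place of Liouville's formula. Take the boxes of the local minimisers to have diameter less than $\varepsilon$.

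**Upper bound.** Each fine-tuning step taken outside all boxes lowers $R'$ by a fixed amount. The number of such steps, and hence the number of visits to saddle boxes, is bounded independently of $k$. For large $k$, a visit that starts at step $n$ lasts at most $A(k+n)+1$ steps. Induction over the visits gives $N(k)=O(k)$.

**Dichotomy.** If the orbit of the pretraining limit converges to a local minimiser, continuity gives $N(k)=O(1)$. Otherwise, for small $\varepsilon$, that orbit stays more than $2\varepsilon$ away from every local minimiser. After $\ell$ steps, the orbit of the $k$-th iterate is within $C(3/2)^\ell e^{-\delta k}$ of it. This forces $N(k)=\Omega(k)$. ∎

### C.7 Proof of Theorem 9

By Theorem 2(i),
$$\|\nabla R(w(k))\|=e^{-\mu k}\big(\alpha+O(e^{-\delta k})\big),\qquad \alpha=\|\nabla^2R(\widehat w)a\|>0.$$

**Step 1: The test does not stop on a plateau.** Suppose that it were passed at times $\ell\le\rho k+s$ for arbitrarily large $k$. A subsequence of these points would converge to a critical point with positive semidefinite Hessian. By regularity, this point is a strict local minimiser.

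The points would eventually lie in its basin of attraction, so by (3) the minimiser is $\widehat w'$. This contradicts the loss gap in Theorem 2(ii).

**Step 2: The crossing time.** Let $H'=\nabla^2R'(\widehat w')$. On $V_{\widehat w'}$ we have
$$\|\nabla R'(w)\|\asymp\|w-\widehat w'\|,\qquad \nabla R'(w)=H'(w-\widehat w')+O(\|w-\widehat w'\|^2).$$
Mode $j^*$ in (3) shows that the test fails for $\rho k+s\le\ell\le r^*k-S$, if $S$ is large.

Each $b_j$ is an eigenvector of $D'H'$ with eigenvalue $\mu'_j$. Eigenvectors for distinct eigenvalues are $H'$-orthogonal, so the vectors $H'b_j$ are $D'$-orthogonal. For $|t|\le S$, equation (9) therefore gives
$$e^{2\mu k}\|\nabla R'(w'(k,r^*k+t))\|_{D'}^2=\sum_{j\in\mathcal J}e^{-2\mu'_jt}\|H'b_j\|_{D'}^2+O(e^{-\delta k}).$$
As a function on $\mathbb R$, the sum has strictly negative derivative and decreases from $\infty$ to $0$. It equals $\alpha^2$ at a unique point $t_0$. Take $S>|t_0|$.

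For large $k$, the Hessian test holds throughout this window, because the trajectory there tends to $\widehat w'$. Hence $\bar\ell(k)=r^*k+t_0+O(e^{-\delta k})$.

**Step 3: Extrapolation.** The constant $t_0$ cancels in $\widehat r$, so $\widehat r=r^*+O(e^{-\delta P})$. Therefore
$$\widehat k-k_B=O\big(Be^{-\delta\ln^2B}\big)=o(1).$$
Both pilot runs take time $O(P)$. The remaining claims follow from Theorem 3. ∎
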